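\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cin}{C^{\mathrm{in}}_\lambda}
\newcommand{\step}[1]{\smallskip\textit{\underline{#1}:}}

\begin{document}
\title{Interactive Hybrid Coding and the Limits of Source-Channel Separation over Two-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interactive hybrid coding theorem is proved for sending finite correlated sources over discrete-memoryless two-way channels with positive capacity in both directions. It contains, and strictly improves on, each of three methods: the single-letter hybrid and adaptive schemes of Weng, Alajaji, and Linder, and separation based on Kaspi's interactive source coding. A converse based on channel simulation is also derived. For channels that can be simulated interactively at the rates of Shannon's inner bound, the two results give the distortion region of every source pair in terms of Kaspi's region with unrestricted rounds. Within three channel families, including all common-output channels, this simulation property is shown to be necessary for separation to be optimal for all sources. In particular, over a binary additive-noise channel with non-uniform noises, separation is optimal for all sources if and only if the two noises are independent.
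\end{abstract}

\section{Introduction}
Shannon \cite[Sec.~14]{shannon} showed by an example that the users of a discrete-memoryless two-way channel (DM-TWC) can gain by matching their inputs to correlated sources. G\"und\"uz \emph{et al.} \cite{gunduz} pursued this idea for almost lossless transmission. For lossy transmission, the optimal distortions are known only under restrictions on the sources or on the channel.

In \cite[Thm.~1]{wal19}, Weng, Alajaji, and Linder brought the hybrid coding of \cite{minero} to DM-TWCs. In \cite[Thm.~1]{wal21}, they added adaptation in the manner of Han \cite{han}. In both schemes a user's digital description depends on its own source only. The complete joint source-channel coding (JSCC) theorem \cite[Thm.~3]{wal19} concerns channels on which adaptation does not enlarge the capacity region, and it requires the Wyner-Ziv and conditional rate-distortion (RD) functions of the sources to be equal. The other complete theorems in \cite{wal21} require independent sources, almost lossless reconstruction, or a common-part structure. For arbitrary sources, Kaspi's interactive source coding \cite{kaspi,ma} followed by channel coding is known to be optimal over a pair of independent one-way channels \cite{maor,tian,agarwal}. Coupled channels are posed as a research direction in \cite{agarwal}.

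This paper has three contributions, all for finite alphabets and positive capacity in both directions. First, we allow descriptions to depend on channel outputs and on earlier descriptions, in any number of rounds, and show that one rate condition per direction still suffices (Theorem~\ref{thm:ach}). Second, we prove a converse (Theorem~\ref{thm:conv}) which yields a complete JSCC theorem with no condition on the sources, for the channels that we call efficiently simulable (Theorem~\ref{thm:jscc}). This class is narrower than that of \cite[Thm.~3]{wal19}, but it includes coupled channels. Third, we show that separation is optimal for all sources \emph{only} over such channels within three families (Theorem~\ref{thm:iff}): common-output channels, additive channels with aperiodic noises, and channels that meet a positivity and rank condition and have a fully supported optimal input. For the binary additive channel, any dependence between the noises therefore enlarges the distortion region of some source pair, although the capacity region is unchanged.

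Several tools are borrowed. The achievability proof uses random binning as in \cite{osrb} and the bits-back idea \cite{frey}. Proving a converse by simulating the channel is the method of network equivalence \cite{koetter}; interactive channel simulation is studied in \cite{yassaee}, and the single-letterization that we use is that of \cite{kaspi,ma,braverman}.

Section~II fixes the model. Section~III gives the coding scheme and its special cases. Section~IV contains the converse and the two characterizations, and Section~V concludes.

\section{Preliminaries}
All alphabets are finite, logarithms are binary, and $\{j,j'\}=\{1,2\}$. Pairs are written without subscripts, as in $X=(X_1,X_2)$. User~$j$ observes component $S_j$ of a memoryless source pair, and user~$j'$ reconstructs it under a distortion measure $d_j:\mathcal S_j\times\hat{\mathcal S}_j\to[0,\infty)$. The channel is $W(y_1,y_2|x_1,x_2)$, with marginals $W_j(y_j|x_1,x_2)$.

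\begin{definition}
An $(n,k)$ code has inputs $X_{j,i}=f_{j,i}(S_j^k,Y_j^{i-1})$, $1\le i\le n$, and reconstructions $\hat S_{j'}^k=g_j(S_j^k,Y_j^n)$. Its distortions are $k^{-1}\sum_{i}\E[d_j(S_{j,i},\hat S_{j,i})]$. For $R>0$, the region $\cD(R)$ is the convex closure of the pairs $D$ that asymptotically bound the distortions of a sequence of codes with $k/n\to R$.
\end{definition}

Since channel uses can be left idle and source symbols left unsent, the set $\{(R,D):D\in\cD(R)\}$ is closed in $R>0$. Shared or private randomness does not enlarge it, because a randomized code is a mixture of deterministic ones.

Let $\cC$ be the capacity region, where the $j$th coordinate is the rate from user~$j$. \emph{We assume throughout that $\cC$ contains a point $r^0$ with both coordinates positive.} The letter $\lambda$ always denotes a pair of positive weights. For an input law $P$, put
\[
I_\lambda(P)=\lambda_1I(X_1;Y_2|X_2)+\lambda_2I(X_2;Y_1|X_1).
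\]
Let $C_\lambda=\max_{r\in\cC}\lambda\cdot r$, and let $\Cin$ be the maximum of $I_\lambda$ over product laws. Shannon's inner and outer bounds \cite{shannon} read
\begin{equation}\label{eq:shannon}
\Cin\le C_\lambda\le\max_P I_\lambda(P).
\end{equation}

\begin{definition}
A conversation on a pair $A=(A_1,A_2)$ is a finite sequence $T$ of finite-valued messages, sent alternately. Each message of user~$j$ is drawn given $A_j$ and the earlier messages. Its cost is
\[
J_\lambda(T)=\lambda_1I(A_1;T|A_2)+\lambda_2I(A_2;T|A_1).
\]
Kaspi's region $\cR$ is the closure of the set of $(R_1,R_2,D)$ such that $R_j\ge I(S_j;T|S_{j'})$ and $D_j\ge\E[d_j(S_j,g_{j'}(S_{j'},T))]$ for some conversation $T$ on $S$ and maps $g_1,g_2$.
\end{definition}

The region $\cR$ is convex, since the first message may be a coin toss. The function
\[
R_\lambda(D)=\min\{\lambda_1R_1+\lambda_2R_2:(R_1,R_2,D)\in\cR\},
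\]
with $\min\emptyset=\infty$, is convex and lower semicontinuous.

\begin{definition}
The channel is separating if, for all source pairs, distortion measures, and $R>0$, we have $D\in\cD(R)$ exactly when $(R_1,R_2,D)\in\cR$ and $R\cdot(R_1,R_2)\in\cC$ for some $R_1,R_2$.
\end{definition}

Three standard facts will be used.
\begin{itemize}
\item The law of a conversation factors as $P(t|a)=\alpha_t(a_1)\beta_t(a_2)$. The users may also keep private coins. Given $(A,T)$, these are independent, and the law of user~$j$'s coins depends only on $(A_j,T)$. Such coins therefore give no new conversations. An output that depends on them can be made a function of $(A_j,T)$ at no cost, by announcing a random map from $a_j$ to the output, drawn given $T$.
\item The entropy $H(A|B)$ is uniformly continuous in total variation, with a modulus that depends only on $|\mathcal A|$.
\item If an event $\mathcal E$ has probability at most $2^{-\kappa}$ under $P_BP_{A|B}P_{T|B}$, then data processing for divergence gives
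\begin{equation}\label{eq:guess}
P_{A,B,T}(\mathcal E)\le\big(I(A;T|B)+1\big)/\kappa.
\end{equation}
\end{itemize}

\section{Interactive Hybrid Coding for Correlated Sources over DM-TWCs}
The scheme is specified by an $(n,k)$ \emph{hybrid protocol}. User~$j$ starts with the \emph{view} $(S_j^k,Q)$, where $Q$ is finite-valued and independent of the sources. A fixed finite list of steps follows, each of one of three kinds.
\begin{itemize}
\item \emph{Draw:} one user draws a finite-valued description $U_t$ given its view, and adds it to its own view.
\item \emph{Channel use:} each user inputs a function of its view, and adds its output to its view. There are $n\ge0$ such steps.
\item \emph{Release:} a description drawn earlier is added to the other user's view. Each description is released once.
\end{itemize}
At the end, each user reconstructs the other's source from its view. Let $F_t$ be the view of the author of $U_t$ just before the draw, and $F_t'$ the view of the other user just before the release. With $\mathcal T_j$ indexing the descriptions of user~$j$, define the \emph{balance}
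\begin{equation}\label{eq:balance}
\Delta_j=\sum_{t\in\mathcal T_j}\big[I(U_t;F_t)-I(U_t;F_t')\big].
\end{equation}

\subsection{Interactive Hybrid Coding Scheme}
\begin{theorem}\label{thm:ach}
Suppose that an $(n,k)$ hybrid protocol has distortions at most $(D_1,D_2)$, and that
\begin{equation}\label{eq:ach}
\Delta_1\le\nu r_1,\qquad \Delta_2\le\nu r_2
\end{equation}
for some $r\in\cC$ and real $\nu\ge0$ with $n+\nu>0$. Then $D\in\cD(k/(n+\nu))$.
\end{theorem}

Individual terms of \eqref{eq:balance} may be positive even when $\nu=0$. A description that cannot be decoded on its own is paid for by the surplus of others, which may come later in the protocol.

\begin{proof}
We first reduce to negative balances. For $\nu'>\nu$, the point $r'=(\nu r+(\nu'-\nu)r^0)/\nu'$ lies in $\cC$ and satisfies $\Delta_j<\nu'r_j'$. Run $\ell$ independent copies of the protocol, followed by a channel code of length $\lceil\ell\nu'\rceil$ with rates tending to $r'$ and vanishing error. Treat its two messages as descriptions, drawn before the code and released after it. By Fano's inequality, the new protocol has balances $\ell(\Delta_j-\nu'r_j')+o(\ell)<0$ for large $\ell$. Its rate tends to $k/(n+\nu')$. By closedness, it suffices to treat $\nu=0$ and $\Delta_1,\Delta_2<0$. In that case we can choose $b_j,c_j$ with
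\[
\sum_{t\in\mathcal T_j}H(U_t|F_t')<b_j<c_j<\sum_{t\in\mathcal T_j}H(U_t|F_t).
\]

\step{Codebook Generation}
Call $N$ independent copies of the protocol the ideal experiment. Fix a small $\eta>0$. For each $t$ there are maps $\phi_t,\psi_t$ on $\mathcal U_t^N$ with the following properties as $N\to\infty$.
\begin{itemize}
\item $\phi_t$ outputs $\lfloor N(H(U_t|F_t)-\eta)^+\rfloor$ bits, and $(F_t^N,\phi_t(U_t^N))$ is within $o(1)$ in total variation of $F_t^N$ paired with an independent uniform string \cite[Thm.~1]{osrb}.
\item $\psi_t$ outputs $\lceil N(H(U_t|F_t')+\eta)\rceil$ bits, and $U_t^N$ can be recovered from $\psi_t(U_t^N)$ and $(F_t')^N$ with probability $1-o(1)$ \cite{sw}.
\end{itemize}

\step{Encoding and Decoding}
For the moment, grant the users a noiseless side link. An \emph{$N$-block} runs the protocol on $N$ copies in parallel. It also carries from each user~$j$ an arbitrary \emph{payload} of at most $Nc_j$ bits, known when the block starts.

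At a draw, the author adds a fresh shared uniform string to the next segment of its payload, modulo two. It samples $U_t^N$ from the ideal law conditioned on $F_t^N$ and on $\phi_t(U_t^N)$ being equal to this sum (arbitrarily, if the condition has probability zero). Channel steps are performed symbol by symbol. At a release, the author sends $\psi_t(U_t^N)$ over the side link. The other user decodes $U_t^N$ and reads off the payload segment through $\phi_t$. For small $\eta$ and large $N$, the segments cover the payload, and user~$j$ sends at most $Nb_j$ bits over the side link.

In the ideal experiment, $U_t^N$ depends on the past only through $F_t^N$. Hence the block can be coupled to the ideal experiment one step at a time, with failure probability $o(1)$ at each draw and release. Uniformly over the payloads, they are delivered with probability $1-o(1)$, and the distortions are at most $D_j+o(1)$.

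\step{Removal of the Side Link}
Let the protocol have $\tau$ steps. An \emph{$N$-train} consists of $L$ $N$-blocks on fresh source symbols, run in $L+\tau-1$ slots, with block $i$ performing step $s$ in slot $i+s-1$. In any slot, each step is performed by at most one block. The side-link traffic of user~$j$ in a slot is thus at most $Nb_j$ bits. It is known when the slot begins and is needed only when the slot ends. The train carries a payload of $L\lfloor Nc_j\rfloor$ bits from user~$j$.

Choose $\theta$ with $\max_jb_j/c_j<\theta<1$, and then $L$ with
\[
\sigma=\theta(L+\tau-1)/L<1.
\]
Fix a depth $q$ and put $N_i=\lceil N(\theta/L)^i\rceil$. Start with one $N_0$-train, at level $0$, with empty payloads. For $i<q$, the traffic in each slot of a level-$i$ train becomes the payload of a new $N_{i+1}$-train at level $i+1$. That train is run to completion within the slot. The traffic fits, since $L\lfloor N_{i+1}c_j\rfloor>N_ib_j$ for large $N$. The traffic at level $q$ is sent by ordinary channel codes of rates $r^0/2$. No side link remains.

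\step{Analysis of Rate and Distortion}
There are $(L+\tau-1)^{q+1}$ slots at level $q$. For large $N$, the ordinary channel codes therefore take at most $cN\sigma^q$ channel uses, with $c$ independent of $q$. All other channel uses belong to copies of the protocol. There are at least $LN$ copies, and each conveys $k$ source symbols in $n$ uses. The rate is thus $k/(n+O(\sigma^q))$.

Compare this code with the one in which all traffic is delivered correctly. In the latter, each payload is independent of the sources, randomness, and noise of the block that carries it, so the analysis above applies to every block. The two codes agree until the first delivery error. The number of blocks and channel codes does not depend on $N$, so such an error has probability $o(1)$. The distortions are hence at most $D_j+o(1)$. Let $N\to\infty$ and then $q\to\infty$.
\end{proof}

\subsection{Special Cases}
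\begin{itemize}
\item[(i)] \textbf{Hybrid coding \cite[Thm.~1]{wal19}:} Take $k=n=1$ and $\nu=0$. Draw $U_j$ given $S_j$, use the channel, and release both descriptions. Then
\[
\Delta_j=I(S_j;U_j|S_{j'},U_{j'})-I(U_j;Y_{j'}|S_{j'},U_{j'}),
\]
and the conditions of \cite{wal19} are $\Delta_1,\Delta_2<0$.

\item[(ii)] \textbf{Adaptive coding \cite[Thm.~1]{wal21}:} There $U_j$ is drawn given $S_j$, and $X_j$ is a function of $(S_j,U_j,\tilde S_j,\tilde U_j,\tilde X_j,\tilde Y_j)$, where tildes refer to the previous instant of a stationary chain. Let $O_j$ consist of these six variables and $(X_j,Y_j)$. The symbol $\tilde S_j$ is reconstructed from $(\tilde U_j,O_{j'})$, and the conditions are
\begin{equation}\label{eq:wal}
I(\tilde S_j;\tilde U_j)<I(\tilde U_j;O_{j'}),\qquad j=1,2.
\end{equation}
Let $Q$ be the stationary initial state, run the chain for $k=n$ instants, and then release all descriptions. By \eqref{eq:wal}, all terms of \eqref{eq:balance} but the last are below a fixed negative number. So $\Delta_j<0$ for large $k$, and the last symbol adds only $O(1/k)$ to the distortions.

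\item[(iii)] \textbf{Separation with interactive source coding:} A conversation is a protocol with $n=0$, $k=1$, and immediate releases. The chain rule gives $\Delta_j=I(S_j;T|S_{j'})$. If $(R_1,R_2,D)\in\cR$ and $R\cdot(R_1,R_2)\in\cC$, then for every $\nu>1/R$ sufficiently close approximating conversations satisfy \eqref{eq:ach}, with $r$ a mixture of this point of $\cC$ and $r^0$. Hence $D\in\cD(R)$.
\end{itemize}

Our assumption on $\cC$ loses nothing in (i) and (ii). If $W_{j'}$ does not depend on $x_j$, the strict inequality for user~$j$ fails there by data processing.

The next example, built on the familiar index function, shows that Theorem~\ref{thm:ach} improves on the single-letter conditions (i) and (ii) over every channel. Strict improvement on (iii) follows from the proof of Theorem~\ref{thm:iff}.

\begin{example}
Fix $0<\theta<1$ with $(\theta,\theta)\in\cC$, and a large integer $b$. Take independent $E\sim\mathrm{Ber}(\theta/b)$, $A$ uniform on $\{1,\dots,2^b\}$, uniform $b$-bit strings $M[a]$, and uniform $b^2$-bit keys $K[a]$, $1\le a\le2^b$. Put $S_1=(E,K,M)$, $S_2=(E,A,K[A])$, and $d_2=0$. Let $d_1=b/\theta$ if $E=1$ and the reconstruction is not of the form $(a,K[a],M[a])$, and $d_1=0$ otherwise. When $E=1$, user~2 can send $A$ and user~1 can reply with $M[A]$. Both balances are $\theta$, so $D_1=0$ is achievable at rate one.

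Now put $\Lambda=|\mathcal X_2|^2|\mathcal Y_2|^2$. Each of (i) and (ii) forces $I(S_1;U_1|S_2)\le\log\Lambda$. Condition on $E=1$ from here on, so that $I(S_1;U_1|S_2)=O(b)$. The channel variables seen by user~2 can be guessed with probability at least $1/\Lambda$. Its success probability is thus at most $\Lambda$ times that of the best decoder based on $(U_1,S_2)$. By \eqref{eq:guess}, such a decoder outputs a correct key with $a\ne A$ with probability $O(1/b)$. Moreover,
\[
I(M[A];U_1|S_2)\le2^{-b}I(M;U_1|K)=O(b2^{-b}),
\]
so it outputs $M[A]$ with probability $O(1/b)$. Therefore (i) and (ii) give $D_1\ge1-O(1/b)$, while $D_1=1$ needs no communication.
\end{example}

\section{A Converse Result and Joint Source-Channel Coding Theorems}
\subsection{A Converse by Simulation}
Let $X\sim P$. An \emph{$\epsilon$-simulation} of the channel is a conversation $T$ on $X$ with outputs $Y_j'=h_j(X_j,T)$ such that $(X,Y')$ is within total variation $\epsilon$ of $(X,Y)$. Put
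\[
\Sigma_\lambda(P)=\lim_{\epsilon\downarrow0}\ \inf\{J_\lambda(T):T\text{ is an $\epsilon$-simulation}\}.
\]
This is finite, since the users can exchange their inputs. Data processing gives $\Sigma_\lambda(P)\ge I_\lambda(P)$.

\begin{theorem}\label{thm:conv}
If an $(n,k)$ code has distortions at most $D$ and time-averaged input law $P$, then for every $\lambda$,
\[
k\cdot R_\lambda(D)\le n\cdot\Sigma_\lambda(P).
\]
\end{theorem}

\begin{proof}
The code is fixed, and $o(1)$ refers to $\epsilon\to0$. Take an $\epsilon$-simulation of cost $\Sigma_\lambda(P)+o(1)$, and replace the $i$th channel use by a fresh run $T_i$ of it. The original and simulated systems can be coupled to agree with probability at least $1-n\epsilon$. The distortions and the average input law thus change by $o(1)$.

Let $i$ be a uniform time, put $Q=(i,T^{i-1})$, and let $X,T,Y'$ denote the simulated variables at time $i$. The input $X_{j,i}$ is a function of $(S_j^k,T^{i-1})$, and $T_i$ depends on the past only through the inputs. The chain rule therefore gives
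\begin{align}
I(S_j^k;T^n|S_{j'}^k)&\le n\,I(X_j;T|X_{j'},Q)\label{eq:chain}\\
&\le n\,I(X_j;T|X_{j'}).\nonumber
\end{align}
So $T^n$ is a conversation on $S^k$ of cost at most $n\Sigma_\lambda(P)+o(1)$.

We turn it into a conversation on one pair $S$. Publicly draw $m$ uniformly from $\{1,\dots,k\}$, together with $S_1^{m-1}$ and $S_{2,m+1}^k$. Place $S$ at position $m$. Each user privately draws its missing symbols given the public ones, and the users run $T^n$ and output the $m$th reconstructions. The distortions are at most $D_j+o(1)$. By independence across positions, the rate from user~1 is
\begin{align*}
&\frac1k\sum_{m}I(S_{1,m};T^n|S_1^{m-1},S_{2,m}^k)\\
&\quad\le\frac1k\sum_mI(S_{1,m};T^n|S_1^{m-1},S_2^k)=\frac1kI(S_1^k;T^n|S_2^k).
\end{align*}
The same holds for user~2, with the order of the positions reversed. Lower semicontinuity of $R_\lambda$ completes the proof.
\end{proof}

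\begin{definition}
The channel is efficiently simulable if $\Sigma_\lambda(P)\le\Cin$ for all $P$ and $\lambda$.
\end{definition}

\begin{theorem}[\textbf{A JSCC Theorem for Arbitrary Sources}]\label{thm:jscc}
Let the channel be efficiently simulable. For every source pair, all distortion measures, and every $R>0$, we have $D\in\cD(R)$ if and only if
\begin{align*}
R\cdot R_1&\le I(X_1;Y_2|X_2,Q),\\
R\cdot R_2&\le I(X_2;Y_1|X_1,Q)
\end{align*}
for some $(R_1,R_2,D)\in\cR$ and some $P_QP_{X_1|Q}P_{X_2|Q}$. In particular, the channel is separating.
\end{theorem}

\begin{proof}
Since $I_\lambda\le\Sigma_\lambda\le\Cin$, equality holds in \eqref{eq:shannon}. So $\cC$ is Shannon's inner region, and the displayed conditions say that $R\cdot(R_1,R_2)\in\cC$. Sufficiency is special case (iii).

Let $D\in\cD(R)$. Theorem~\ref{thm:conv}, with convexity and lower semicontinuity of $R_\lambda$, gives $R\cdot R_\lambda(D)\le C_\lambda$ for all $\lambda$. Suppose that the nonempty closed convex set $\{R\cdot(R_1,R_2):(R_1,R_2,D)\in\cR\}$ misses the compact convex set $\cC$. The former is upward closed, so nonnegative weights separate the two strictly. They still do so after a small increase that makes both positive. This is a contradiction.
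\end{proof}

\subsection{Necessity of the Channel Condition}
A \emph{relabeling} lets each user permute its output alphabet in a way that depends on its own input. It changes none of $\cD(R)$, $\cC$, $I_\lambda$, and $\Sigma_\lambda$.

\begin{theorem}[\textbf{Characterization of Separating Channels}]\label{thm:iff}
\mbox{}
\begin{itemize}
\item[(a)] A channel with $Y_1=Y_2$ is separating if and only if it is efficiently simulable.
\item[(b)] Let $Y_j=X_1+X_2+Z_j$ in a finite abelian group, with $(Z_1,Z_2)$ independent of the inputs. Suppose that each $Z_j$ is aperiodic, that is, its law is not invariant under any nonzero shift. The channel is separating if and only if $Z_1$ and $Z_2$ are independent.
\item[(c)] Suppose that, for each $j$ and $x_j$, the vectors $(W_j(y_j|x_1,x_2))_{x_{j'}}$, $y_j\in\mathcal Y_j$, are strictly positive and linearly independent. Suppose also that some $I_\lambda$ has a maximizer of full support. The channel is separating if and only if a relabeling brings it to the form $W_1(y_1|x_2)W_2(y_2|x_1)$.
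\end{itemize}
\end{theorem}

The difficulty is that $d_j$ involves only $S_j$ and $\hat S_j$, so it cannot directly test the joint law of the two outputs. The next lemma constructs sources that test enough of this law.

\begin{lemma}\label{lem:test}
Let the channel be separating, and let $C_\lambda=\lambda\cdot r$ for some $r\in\cC$ with $r_1>0$. Let $A$ be a finite-valued pair, $X_j$ a function of $A_j$, and $Y$ the channel output. Let $V$ be finite-valued and drawn given $(A_1,Y_1)$. Put
\[
\xi=I(V;A_1,Y_1|A_2,Y_2),\qquad\gamma=C_\lambda+\lambda_1\xi.
\]
Then there is a sequence of conversations $T$ on $A$, with outputs $V'=v(T)$ and $Y_j'=h_j(A_j,T)$, such that $\limsup J_\lambda(T)\le\gamma$ and, in law,
\[
(A,V',Y_2')\to(A,V,Y_2),\qquad(A,Y_1')\to(A,Y_1).
\]
\end{lemma}

\begin{proof}
The pairs of limit laws attainable with $\limsup J_\lambda\le\gamma$ form a compact convex set. Fix nonnegative functions $\ell_1,\ell_2$, and put $D_1=\E[\ell_1(A,V,Y_2)]$ and $D_2=\E[\ell_2(A,Y_1)]$. By the separating hyperplane theorem, it suffices to find conversations of cost at most $\gamma+o(1)$ whose outputs give $\E[\ell_j]\le D_j+o(1)$.

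\step{The Source}
Fix integers $m,\kappa\ge1$ and put $\nu=(m+\xi)/r_1$. Take the following variables, independent of each other and of $A$:
\begin{itemize}
\item uniform $\kappa$-bit keys $K_j[a]$, $a\in\mathcal A_{j'}$, for $j=1,2$;
\item uniform $m$-bit strings $M_1[v]$, $v\in\mathcal V$;
\item a finite-valued $M_2$ with $H(M_2)=\nu r_2$, not depending on $\kappa$.
\end{itemize}
Let $S_j=(A_j,K_j,K_{j'}[A_j],M_j)$. The reconstructions have the forms $(a_2,v,y_2,z_1)$ for $S_1$ and $(a_1,y_1,z_2)$ for $S_2$, and
\begin{align*}
d_1&=\ell_1(A_1,a_2,v,y_2)+\kappa\,\mathbf 1\{z_1\ne(K_1[a_2],M_1[v])\},\\
d_2&=\ell_2(a_1,A_2,y_1)+\kappa\,\mathbf 1\{z_2\ne(K_2[a_1],M_2)\}.
\end{align*}
Each $d_j$ depends only on $S_j$ and its reconstruction.

Consider the protocol that uses the channel once and then draws and releases $V$, $M_1[V]$, and $M_2$ in turn. It attains $D$ with $\Delta_1\le\xi+m=\nu r_1$ and $\Delta_2\le\nu r_2$. Theorem~\ref{thm:ach} gives $D\in\cD(1/(1+\nu))$. Let $\kappa\to\infty$ with $m$ fixed. As the channel is separating, there are conversations $T_0$ on $S$ with distortions at most $D_j+o(1)$ and
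\begin{align}
J_\lambda(T_0)&\le(1+\nu)C_\lambda+o(1)\nonumber\\
&=\gamma+\lambda_1m+\lambda_2H(M_2)+o(1).\label{eq:budget}
\end{align}
Let $V',Y_2',Y_1'$ be the components $v,y_2,y_1$ of their reconstructions.

\step{Removing the Keys}
Each penalty is incurred with probability $O(1/\kappa)$. The rates in \eqref{eq:budget} are bounded as $\kappa$ grows. By \eqref{eq:guess}, user~$j$ thus reports some $a_j\ne A_j$ with its correct key with probability $O(1/\kappa)$. So, with probability $1-o(1)$, the reports contain the true $A_1$, $A_2$, $M_1[V']$, and $M_2$. In particular, $\E[\ell_j]\le D_j+o(1)$ when $\ell_j$ is evaluated at the true $A$.

Now $T=(K_1,K_2,T_0)$ is a conversation on $A$, with public keys and private coins $M_1,M_2$. The chain rule and independence give
\begin{align}
I(S_j;T_0|S_{j'})&\ge I(A_j,M_j;T|A_{j'},M_{j'})\nonumber\\
&\ge I(A_j;T|A_{j'})+I(M_j;T|A,M_{j'}).\label{eq:split}
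\end{align}
For $j=2$, the last term is at least $H(M_2)-o(1)$ by Fano's inequality.

\step{Making $V'$ Public}
Given $(A_1,T)$, the array $M_1$ is independent of $B=(A_2,M_2)$. Draw a further conditionally independent copy $\tilde B$ of $B$. Let $\tilde V'$ be the index that user~2 would report from $(\tilde B,T)$, and put $e=\Pr(V'\ne\tilde V')$. The tuple $(T,B,\tilde B)$ yields both $M_1[V']$ and $M_1[\tilde V']$ with probability $1-o(1)$. Hence
\begin{align*}
H(M_1|A_1,T,B)&=H(M_1|A_1,T,B,\tilde B)\\
&\le m(|\mathcal V|-1-e)+o(1).
\end{align*}
For $j=1$, the last term of \eqref{eq:split} is therefore at least $m(1+e)-o(1)$. With \eqref{eq:budget}, we obtain
\[
J_\lambda(T)+\lambda_1me\le\gamma+o(1).
\]
Thus $e\le\gamma/(\lambda_1m)+o(1)$. Let user~2 append $V'$ to $T$. This adds at most $\lambda_2H(V'|A_1,T)\le\lambda_2H(V'|\tilde V')$ to the cost. By Fano's inequality, the added cost vanishes when $\kappa\to\infty$ and then $m\to\infty$. Finally, remove the dependence of the outputs on the private coins as in Section~II.
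\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
A pair of independent one-way channels is efficiently simulable: each user draws the other's output and announces it, at a rate no larger than the one-way capacity. In (b), we relabel so that $Y_j=X_{j'}+Z_j$. Sufficiency in all three parts now follows from Theorem~\ref{thm:jscc}.

For necessity, let the channel be separating. All statements are symmetric in the users and $C_\lambda>0$. For any given $\lambda$, we may therefore assume the condition $r_1>0$ of Lemma~\ref{lem:test}.

\step{Part (a)}
Apply the lemma with $A=X$ of any law $P$ and with $V=Y_1=Y_2$. Then $\xi=0$, and using $V'$ as both outputs shows that $\Sigma_\lambda(P)\le C_\lambda$. It remains to prove $C_\lambda\le\Cin$.

Fix $\delta>0$. Take a channel code of length $n$ whose independent messages satisfy
\[
\sum_j\lambda_jI(M_j;Y_{j'}^n|M_{j'})\ge n(C_\lambda-\delta).
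\]
By Shannon's converse argument, its average input law $P$ has $I_\lambda(P)\ge C_\lambda-\delta$. Simulate this code as in the proof of Theorem~\ref{thm:conv}. By \eqref{eq:chain}, with messages in place of sources,
\begin{align*}
C_\lambda-\delta-o(1)\le{}&\sum_j\lambda_jI(X_j;Y_{j'}'|X_{j'},Q)\\
&+\sum_j\lambda_jI(X_j;T|X_{j'},Y_{j'}',Q).
\end{align*}
A conversation leaves independent messages conditionally independent. So $X_1$ and $X_2$ are independent given $Q$, and the first sum is at most $\Cin+o(1)$. Since $(T,Y')$ depends on $Q$ only through $X$, deleting $Q$ cannot decrease the second sum. That sum is then at most $\Sigma_\lambda(P)-I_\lambda(P)+o(1)\le\delta+o(1)$. Thus $C_\lambda\le\Cin+2\delta$, which proves (a).

\step{A Rare Test for Parts (b) and (c)}
Let $P$ be a fully supported maximizer of $I_\lambda$. In (b), the uniform law is one for every $\lambda$. Let $E\sim\mathrm{Ber}(\pi)$ be independent of $X\sim P$, and put $A_1=(X_1,E)$ and $A_2=X_2$. Let $V=Y_1$ if $E=1$, and let $V$ be an independent uniform letter of $\mathcal Y_1$ if $E=0$. Then $\xi\le\pi\log|\mathcal Y_1|$.

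For each $\pi$, choose a conversation from Lemma~\ref{lem:test} for which the errors in the cost, in the two laws, and in $I(X_j;Y_{j'}'|X_{j'})$ are at most $\pi^2$. By \eqref{eq:shannon}, $J_\lambda(T)\le I_\lambda(P)+O(\pi)$ as $\pi\to0$. Given $(X_1,T)$, the variables $E$ and $X_2$ are independent. Hence
\[
J_\lambda(T)=\lambda_1I(E;T|X)+\sum_j\lambda_jI(X_j;T|X_{j'}),
\]
and data processing gives $I(X_j;T|X_{j'})\ge I(X_j;Y_{j'}|X_{j'})-\pi^2$. It follows that
\begin{gather}
I(X_j;T|X_{j'})\to I(X_j;Y_{j'}|X_{j'}),\label{eq:eff}\\
\pi\,\mathrm{KL}(P_{T|E=1}\|P_T)\le I(E;T)\le I(E;T|X)=O(\pi).\label{eq:kl}
\end{gather}

For probability vectors $\alpha$ on $\mathcal X_1$ and $\beta$ on $\mathcal X_2$, let $P_{\alpha,\beta}$ be the law proportional to $P(x)\alpha(x_1)\beta(x_2)$. It is continuous in $(\alpha,\beta)$, because $P$ has full support. The law of $X$ given $T=t$ has the form $P_{\alpha,\beta}$. Given $T=t$ and $E=1$, it has the form $P_{\alpha',\beta}$ with the \emph{same} $\beta$; take $\alpha'$ arbitrary if this event is null. Assign to $t$ the point
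\[
\omega=(\alpha,\alpha',\beta,v,h_1,h_2)
\]
of a compact space, where $v=v(t)$, $h_1=h_1((\cdot,0),t)$, and $h_2=h_2(\cdot,t)$. Along a subsequence, the laws of $\omega$ under $P_T$ and $P_{T|E=1}$ converge weakly to some $\mu$ and $\mu'$. By \eqref{eq:kl} and lower semicontinuity of divergence, $\mu'\ll\mu$.

Draw $\omega\sim\mu$ and then $X\sim P_{\alpha,\beta}$. By weak convergence, $(X,h_j(X_j))$ has the law of $(X,Y_j)$. Also, \eqref{eq:eff} gives $I(X_j;\omega|X_{j'})=I(X_j;Y_{j'}|X_{j'})$, since the conditional entropies under $P_{\alpha,\beta}$ are continuous in $\omega$. So $X_j$ is independent of $\omega$ given $(X_{j'},h_{j'}(X_{j'}))$. Comparing conditional laws, we find that $\mu$-almost surely, and hence $\mu'$-almost surely,
\begin{equation}\label{eq:rigid}
\begin{aligned}
\alpha&\propto W_2(h_2(x_2)|\cdot,x_2)&&\text{whenever }\beta(x_2)>0,\\
\beta&\propto W_1(h_1(x_1)|x_1,\cdot)&&\text{whenever }\alpha(x_1)>0.
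\end{aligned}
\end{equation}
Given $E=1$, the law of $(X,V',Y_2')$ is within $O(\pi)$ of that of $(X,Y_1,Y_2)$. In the limit,
\begin{equation}\label{eq:rare}
P(x)W(y|x)=\int P_{\alpha',\beta}(x)\,\mathbf 1\{(v,h_2(x_2))=y\}\,d\mu'.
\end{equation}

\step{Reduction of Part (c)}
Here \eqref{eq:rigid} makes $\alpha$ and $\beta$ strictly positive. Every pair $(x_2,y_2)$ has positive probability, so the vectors $W_2(y_2|\cdot,x_2)$, $y_2\in\mathcal Y_2$, determine the same set of directions for all $x_2$. They are linearly independent and sum to the all-one vector, so their lengths agree too. A relabeling thus removes the dependence of $W_2$ on $x_2$, and likewise that of $W_1$ on $x_1$. The hypotheses are unaffected, and we repeat the rare test for the relabeled channel.

\step{Conclusion of Parts (b) and (c)}
In both parts, the marginals now have the form $W_j(y_j|x_{j'})$. Distinct outputs have non-proportional vectors $W_j(y_j|\cdot)$, by aperiodicity or by linear independence. By \eqref{eq:rigid}, $\beta$ is proportional to one vector $W_1(u|\cdot)$, and $h_2$ is constant on the support of $\beta$. So \eqref{eq:rare} becomes
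\[
W(y_1,y_2|x_1,x_2)=\sum_{u\in\mathcal Y_1}W_1(u|x_2)\,g(u,y_1,y_2,x_1)
\]
with $g\ge0$. For fixed $(x_1,y_1)$, summing over $y_2$ expresses $W_1(y_1|\cdot)$ as a nonnegative combination of the $W_1(u|\cdot)$. Only $u=y_1$ can occur in it. In (c), this follows from linear independence. In (b), the vectors are distinct probability vectors of equal Euclidean norm, so the combination is convex and strict convexity applies. Therefore
\[
W(y_1,y_2|x_1,x_2)=W_1(y_1|x_2)\,\bar g(y_1,y_2,x_1)
\]
for some $\bar g$. In (b), setting $x_1=y_1=0$ gives $P_{Z_1,Z_2}(z_1,z_2)=P_{Z_1}(z_1)\bar g(0,z_2,0)$, so the noises are independent. In (c), summing over $y_1$ gives
\[
\sum_{y_1}W_1(y_1|\cdot)\big[\bar g(y_1,y_2,x_1)-W_2(y_2|x_1)\big]=0.
\]
Linear independence yields $\bar g=W_2$, as required.
\end{proof}

Three examples show how Theorems~\ref{thm:jscc} and~\ref{thm:iff} apply.

\begin{example}[Correlated fading or erasures]
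Let $(G_1,G_2)$ be arbitrarily dependent states, independent of the inputs. User~$j$ receives $G_j$ and the output of a one-way channel with input $X_{j'}$ and state $G_j$. The two channels act independently given the states. To simulate this, announce both states and then both outputs. The rate from user~$j$ is $I(X_j;Y_{j'}|X_{j'})$, which is at most the one-way capacity. Independent inputs attain both capacities, so Theorem~\ref{thm:jscc} gives the distortion region of every source pair.
\end{example}

\begin{example}[A query channel]
Let $X_1$ be a bit and $X_2=(X_2[0],X_2[1])$ a pair of bits. Put $Y_1=X_2[X_1]\oplus Z_1$ and $Y_2=X_1\oplus Z_2$, with independent $Z_j\sim\mathrm{Ber}(p_j)$, $0<p_1<1/2$, and $0\le p_2<1/2$. Uniform inputs maximize both terms of $I_\lambda$. If $p_2=0$, announcing $X_1$ and then $Y_1$ is an efficient simulation, and Theorem~\ref{thm:jscc} applies. If $p_2>0$, Theorem~\ref{thm:iff}(c) shows that the channel is not separating, because no relabeling removes the dependence of $W_1$ on $x_1$.
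\end{example}

\begin{example}[Binary additive noise]
Let $Y_j=X_1\oplus X_2\oplus Z_j$, with each $Z_j$ non-uniform. The capacity region is the rectangle $r_j\le1-H(Z_{j'})$, whatever the joint law of the noises \cite{song}. With independent noises, $\cD(R)$ is the region attained by separation. With dependent noises, Theorem~\ref{thm:iff}(b) shows that $\cD(R)$ is strictly larger for some source pair, distortion measures, and rate. The source condition in \cite[Thm.~3]{wal19} thus cannot be dropped for these channels, even if Wyner-Ziv coding is replaced by unlimited interaction.
\end{example}

\section{Conclusions}
Two-way hybrid coding can be made fully interactive while keeping one rate condition per direction. Over efficiently simulable channels, the distortion region of every finite source pair is determined by Kaspi's region and Shannon's inner bound. Within the three families of Theorem~\ref{thm:iff}, no other channel is separating. We do not know whether this holds for all DM-TWCs. The sources that defeat separation in our proof have large alphabets and tailored distortion measures, and it would be of interest to find such an example under Hamming distortion. The distortion region for general sources over additive channels with dependent noises also remains to be determined.

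\end{document}
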